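# A short proof of the global convergence of the CR hybrid conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Souli, Ziadi, Bencherif-Madani and Khudhur introduced the CR method, a hybrid of the RMIL and hSM conjugate gradient methods. Their main theorem states that $\liminf_{k\to\infty}\|g_k\|=0$ under the strong Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We derive this theorem directly from the two Wolfe inequalities and a one-line estimate of the search direction. The proof uses neither Zoutendijk's lemma nor a lower bound on the step-lengths. It needs only the weak Wolfe conditions and a continuously differentiable objective that is bounded below. If the gradient is also Lipschitz continuous on the level set, the same inequalities show that the tolerance $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations.

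*Keywords:* Unconstrained optimization, Hybrid conjugate gradient, Wolfe line search, Global convergence.

*AMS Subject Classification 2010:* 90C26, 90C30, 65K05.

## 1 Introduction

This note concerns the minimization problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{P}$$

for a continuously differentiable function $f:\mathbb{R}^n\to\mathbb{R}$. We write $g=\nabla f$ and $g_k=g(x_k)$, and $\|\cdot\|$ denotes the Euclidean norm. A conjugate gradient (CG) method for (P) takes steps

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1}$$

along directions $d_k$ built from $g_k$, $d_{k-1}$ and a scalar $\beta_k$. Given $0<\delta<\sigma<1$, a step-length $\alpha_k>0$ satisfies the weak Wolfe conditions if

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{3}$$

The strong Wolfe conditions replace (3) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$, which implies (3).

Rivaie et al. [7] and Sulaiman et al. [10] introduced, respectively, the parameters

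$$\beta_k^{RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{hSM}=\frac{g_k^T(g_k+g_{k-1})}{\|d_{k-1}\|^2}.$$

Dai [2] revisited the convergence analysis of the first, and three-term variants of it were studied by Liu, Feng and Zou [4] and by Salihu et al. [8]. Souli et al. [9] combined the two parameters in the CR method. Its direction has the form used by Zhang, Zhou and Li [12] and by Cheng [1], which guarantees $g_k^Td_k=-\|g_k\|^2$.

The main theorem of [9], Theorem 1 there, asserts that $\liminf_{k\to\infty}\|g_k\|=0$ under the strong Wolfe conditions and Assumptions 1 and 2 below. The only proof of it known to us is the original one. It bounds the step-lengths from below, bounds the gradients, the parameters and the directions from above, and then appeals to Zoutendijk's lemma [13].

Short proofs are available for other CG methods, in which a bound $\|d_k\|\le\kappa\|g_k\|$ is enforced by design. Mohammad et al. [5] enforce it by restarting and then apply Zoutendijk's lemma. Li, Ni and Zhang [3] enforce it by truncating $\beta_k$, in order to treat non-Lipschitz gradients. The CR method admits no such bound with $\kappa$ independent of $f$ (see Section 4).

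Our proof rests on the following observation: as long as the gradient norms stay above $c>0$, the slope of $f$ at $x_k$ along the unit vector $d_k/\|d_k\|$ is at most $-c/3$. If this went on forever with $f$ bounded below, (2) would force the iterates to converge, while (3) would prevent their gradients from converging. The resulting proof has these features:

- It quotes no auxiliary result, and needs no uniform bound on $\alpha_k$, $\beta_k$ or $\|d_k\|$ and no upper bound on $\|g_k\|$.
- It covers weak Wolfe steps and every continuously differentiable $f$ that is bounded below.
- It gives an explicit iteration bound when, in addition, the gradient is Lipschitz continuous on the level set.

The ingredients are classical. Estimating the RMIL denominator from below by a gradient norm is a familiar device for this family of methods (compare [2, 4, 7]), and playing (2) against (3) goes back to Wolfe [11]. The contribution here is the slope estimate for the CR direction and the reduction of the whole theorem to it.

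Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 compares it with the earlier arguments, and Section 5 concludes.

## 2 The CR algorithm

For $k\ge1$ and a weight $\theta_k\in[0,1]$, the parameter of [9] is

$$\beta_k^{CR}=(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{hSM}=\frac{g_k^T\big(g_k+(2\theta_k-1)g_{k-1}\big)}{\|d_{k-1}\|^2}, \tag{4}$$

and the direction is

$$d_k=-g_k+\beta_k^{CR}p_k,\qquad p_k=d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,g_k. \tag{5}$$

In [9] the weight is found by solving the conjugacy equation $(g_k-g_{k-1})^Td_k=0$, which is affine in $\theta_k$, and truncating the solution to $[0,1]$. It is set to $0$ when its coefficient in that equation vanishes. Only the fact that $\theta_k\in[0,1]$ matters below. We therefore allow any weights in $[0,1]$, as well as weak Wolfe steps and a zero tolerance. Every run of the algorithm of [9] is a run of the following one.

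**Algorithm 1** (CR).

0. Choose $x_0\in\mathbb{R}^n$, $0<\delta<\sigma<1$ and $\varepsilon\ge0$. Set $k=0$.
1. Stop if $\|g_k\|\le\varepsilon$.
2. If $k=0$, or if Powell's restart test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ is met, take $d_k=-g_k$. Otherwise choose $\theta_k\in[0,1]$ and define $d_k$ by (4) and (5).
3. Choose $\alpha_k>0$ such that the point (1) satisfies (2) and (3). Increase $k$ by one and return to Step 1.

## 3 Sufficient descent and global convergence

### 3.1 The descent estimate

The equality in the next lemma is the known sufficient descent identity [1, 9, 12]. The inequality is the slope estimate. Neither depends on the line search.

**Lemma 1.** *Let $d_k$ be a direction generated by Algorithm 1, and suppose that $\|g_j\|\ge c>0$ for all $j\le k$. Then*

$$-g_k^Td_k=\|g_k\|^2\ge\frac c3\,\|d_k\|. \tag{6}$$

*Proof.* For $1\le j\le k$, the vector $p_j$ is the orthogonal projection of $d_{j-1}$ onto $g_j^\perp$, so $g_j^Tp_j=0$ and $\|p_j\|\le\|d_{j-1}\|$. Hence $-g_j^Td_j=\|g_j\|^2$ for every $j\le k$, in both cases of Step 2, and the Cauchy–Schwarz inequality gives $\|d_j\|\ge\|g_j\|$.

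The inequality in (6) is clear if $d_k=-g_k$. Otherwise (4), (5) and $|2\theta_k-1|\le1$ give

$$\|d_k\|\le\|g_k\|+\frac{\|g_k\|\,(\|g_k\|+\|g_{k-1}\|)}{\|d_{k-1}\|}\le2\|g_k\|+\frac{\|g_k\|^2}{\|g_{k-1}\|}\le\frac3c\,\|g_k\|^2.\qquad\square$$

### 3.2 Global convergence

The hypotheses in [9] are the following.

**Assumption 1.** *The set $\Omega=\{x\in\mathbb{R}^n:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.** *The gradient $g$ is Lipschitz continuous on a neighbourhood of $\Omega$.*

Under Assumption 1 the set $\Omega$ is compact, so $f$ is bounded below. This is all that we keep from the two assumptions, and the next theorem therefore contains [9, Theorem 1].

**Theorem 1.** *Let $f$ be continuously differentiable and bounded below. Then every infinite run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, if $\varepsilon>0$, the algorithm stops after finitely many iterations.*

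*Proof.* Suppose that an infinite run has $\liminf_{k\to\infty}\|g_k\|>0$. Since no $g_k$ vanishes, there is $c>0$ with $\|g_k\|\ge c$ for all $k$. By (2) and (6),

$$f(x_k)-f(x_{k+1})\ge\frac{\delta c}{3}\,\|x_{k+1}-x_k\|. \tag{7}$$

By the Cauchy–Schwarz inequality, (3) and (6),

$$\|g_{k+1}-g_k\|\ge\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\ge(1-\sigma)\frac{-g_k^Td_k}{\|d_k\|}\ge\frac{(1-\sigma)c}{3}. \tag{8}$$

Since $f$ is bounded below, summing (7) gives $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges. As $g$ is continuous, $\{g_k\}$ converges too, which contradicts (8). $\square$

This completes the proof of the theorem of [9]. Lipschitz continuity, which has not been used, makes the result quantitative.

**Corollary 1.** *Let $f$ be as in Theorem 1, and let $g$ be Lipschitz continuous on $\Omega$ with constant $L>0$. If $\varepsilon>0$, then Algorithm 1 stops after at most*

$$\frac{9L\,\big(f(x_0)-\inf f\big)}{\delta(1-\sigma)\,\varepsilon^2}$$

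*steps of the form (1).*

*Proof.* If the step from $x_k$ to $x_{k+1}$ is taken, then $\|g_j\|>\varepsilon$ for all $j\le k$. So (6), and with it (7) and (8), hold at this index with $c=\varepsilon$. The iterates lie in $\Omega$ by (7), and therefore

$$f(x_k)-f(x_{k+1})\ge\frac{\delta\varepsilon}{3L}\,\|g_{k+1}-g_k\|\ge\frac{\delta(1-\sigma)\varepsilon^2}{9L}.$$

These decreases add up to at most $f(x_0)-\inf f$. $\square$

**Remark 1.** The algorithm remains well defined under the weaker hypotheses of Theorem 1. The denominator in (4) is positive because $\|d_{k-1}\|\ge\|g_{k-1}\|>0$. Also, when $0<\delta<\sigma<1$, a continuously differentiable function that is bounded below admits a strong Wolfe step along every descent direction [6, Lemma 3.1].

## 4 Comparison with earlier arguments

### 4.1 The original proof

After the descent identity, the argument in [9] passes through five stages:

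1. the estimate $\alpha_k\ge(1-\sigma)\|g_k\|^2/(L\|d_k\|^2)$;
2. a uniform bound $\alpha_k\ge\bar\gamma>0$;
3. uniform upper bounds on $\|g_k\|$, $|\beta_k^{RMIL}|$ and $|\beta_k^{hSM}|$;
4. a uniform upper bound on $\|d_k\|$, obtained from stages 2 and 3 and the diameter of a neighbourhood of $\Omega$;
5. a contradiction with Zoutendijk's condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$, which is quoted from [13].

None of these occurs in Section 3. The saving comes from estimating the product $|\beta_k^{CR}|\,\|p_k\|$ as a whole. One factor $\|d_{k-1}\|$ cancels and the other remains in the denominator, so only the immediate lower bound $\|d_{k-1}\|\ge\|g_{k-1}\|$ is needed.

This also avoids a gap. Stage 2 is inferred in [9] from $\alpha_k\neq0$, which by itself does not exclude $\inf_k\alpha_k=0$. Theorem 1 shows that the conclusion of [9] is nevertheless correct.

### 4.2 Proofs based on a bound $\|d_k\|\le\kappa\|g_k\|$

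In [3, 5] the constant $\kappa$ is fixed by the parameters of the algorithm. The following example shows that the CR method has no such constant, even with Powell's restart.

Let $t>0$ and $\delta\le1/2$, and consider the strictly convex quadratic

$$f(u,v)=u+\tfrac12(u+tv)^2+\tfrac12v^2,\qquad x_0=(0,0).$$

Here $g_0=(1,0)$. The step $\alpha_0=1$ satisfies the strong Wolfe conditions and gives $x_1=(-1,0)$ and $g_1=(0,-t)$. Since $g_1^Tg_0=0$, there is no restart, and $\beta_1^{CR}=t^2$ for every $\theta_1$. Thus

$$d_1=(-t^2,t),\qquad \frac{\|d_1\|}{\|g_1\|}=\sqrt{1+t^2},$$

and this ratio is unbounded as $t\to\infty$. The term $\|g_k\|^2/\|g_{k-1}\|$ in the proof of Lemma 1 accounts for this growth.

## 5 Conclusion

The global convergence of the CR method follows by inserting the single estimate (6) into the two Wolfe inequalities. The argument applies to any weights in $[0,1]$, to weak Wolfe steps, and to any continuously differentiable objective that is bounded below. It never uses the form of the restart test, so it also holds with any other rule for resetting $d_k=-g_k$, or with none. Lipschitz continuity of the gradient enters only in the $O(\varepsilon^{-2})$ iteration bound.
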